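\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\tG}{\widetilde G}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The Sharp Statistical Rate of BRIDGE-T\\ and Linear Speedup on Sparse Networks}
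\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes of a decentralized network cooperate in order to learn a better model than each could learn alone. When some nodes are Byzantine, a standard defense is BRIDGE-T, which combines decentralized gradient descent with a coordinate-wise trimmed mean. Its known statistical guarantees involve a weight vector that depends on the attack, and they leave open whether cooperation helps. This paper determines the statistical rate of the unmodified algorithm. For strongly convex risks and $N$ samples per node, the worst-case error is of order $\Theta\sigma/\sqrt N$ for large $N$, up to the curvature constants. Here $\sigma^2$ is the total variance of the gradient at the optimum, and $\Theta$ depends only on the network, the fault locations and the trimming level. The upper and lower bounds hold on every admissible directed network, and the leading term contains no factor of the dimension. We show that $\Theta$ is of order $r^{-1/2}$, for $r$ nonfaulty nodes, on undirected networks of bounded degree with a bounded number of faults, as soon as the algebraic connectivity exceeds twice the trimming level by a fixed margin. On good expanders, including those of constant degree, BRIDGE-T attains the minimax rate of learning with a trusted server once $N$ is large enough. Convergence to the statistical error is geometric for small constant step sizes. A corresponding guarantee is given for general smooth nonconvex risks.
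\end{abstract}

\section{Introduction}\label{sec:intro}
In decentralized learning, $M$ nodes hold $N$ samples each and exchange messages with their neighbors in order to minimize a common statistical risk. In a faultless network this lowers the estimation error from order $1/\sqrt N$ to order $1/\sqrt{MN}$, a gain called \emph{linear speedup}. Byzantine nodes, which can send arbitrary messages, force the others to screen what they receive. Screening also discards honest messages, in a manner that depends on the data and on the attack. This paper asks how much of the speedup survives.

We study the BRIDGE-T algorithm of Fang, Yang and Bajwa \cite{bridge}. Their main result \cite[Theorem 2]{bridge} concerns $\lambda$-strongly convex losses with gradients bounded by $L$. It states that the iterates of the $r$ nonfaulty nodes, assumed to be bounded, approach a ball around the risk minimizer $w^*\in\R^d$ at the rate $\log t/t$. The failure probability in that theorem has covering terms of order $r$ and $d$ in its exponent. Solving for the radius of the ball with these terms retained gives, up to logarithms,
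\begin{equation}\label{eq:old}
\frac{L\|\alpha_m\|}{\lambda}\sqrt{\frac{d(r+d)}{N}},
\end{equation}
where $\alpha_m\in\R^r$ is an unknown probability vector generated by the run. Since $\|\alpha_m\|^2\ge 1/r$, this is never below $L\sqrt{d/N}/\lambda$. Even without the covering terms, a speedup would follow only from an estimate of $\|\alpha_m\|$.

\subsection{Relationship to prior works}
Trimming was analyzed for resilient consensus in \cite{vaidya,leblanc} and for scalar optimization in \cite{su,sundaram}. ByRDiE \cite{byrdie} and BRIDGE \cite{bridge} added vector-valued models and statistical rates. Geometric convergence to a neighborhood was later obtained in \cite{redgraf} and in RESIST \cite{resist}. The latter is the closest work to ours. It also treats attacks on links and nonconvex losses. Its statistical rate again involves an unknown weight vector, and is located only between the local rate and the faultless rate.

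A second line of work designs aggregation rules for heterogeneous local objectives \cite{he,wu,gaucher}. Its error bounds are proportional to the heterogeneity and depend on the largest Byzantine weight in a neighborhood. For fixed i.i.d.\ samples the heterogeneity is of order $\sigma/\sqrt N$. On an expander of degree $\Delta$ with up to $b$ faults per neighborhood, these bounds thus contain a term of order $\sigma\sqrt{b/(\Delta N)}$, which does not decrease as the network grows. Zhang et al.\ \cite{zhang} recover faultless optimization rates by detecting the faulty nodes, in a model where those nodes draw their data from different distributions. We place no restriction on the messages of faulty nodes.

With a trusted server and a set $\cB$ of faulty nodes, Yin et al.\ \cite[Observation 1]{yin} showed that every algorithm has error of order at least
\begin{equation}\label{eq:minimax}
\frac{\sigma}{\lambda\sqrt N}\Big(\frac1{\sqrt M}+\frac{|\cB|}{M}\Big)
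\end{equation}
with constant probability, already for the mean of a scalar Gaussian. They attained this rate up to logarithms and factors of $d$; see \cite{zhu} for sharper results in high dimension. A sufficiently connected network with known topology can imitate a server by relaying messages along disjoint paths \cite{dolev}. We know of no earlier proof that \eqref{eq:minimax} is attained on networks of bounded degree by a method that only exchanges current models between neighbors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c c c|}\hline
\bf Analysis & \bf Leading term of the error & \bf Speedup in $M$ at fixed $\Delta$\\\hline\hline
BRIDGE \cite{bridge}, RESIST \cite{resist} & depends on an unknown weight vector & $\times$\\
Robust gossip \cite{he,gaucher} & $\sigma N^{-1/2}\sqrt{b/\Delta}$ & $\times$\\
\bf This paper & $\sigma N^{-1/2}\big(M^{-1/2}+(|\cB|/M)\sqrt{\log(\Delta/b)}\big)$ & $\surd$\\\hline
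\end{tabular}
\caption{Guarantees for i.i.d.\ data on the expanders of Corollary~\ref{cor}, with curvature constants omitted.}
\label{tab}
\end{table}

\subsection{Our contributions}
The first contribution is to replace \eqref{eq:old} by a radius with leading term $\Theta_2\sigma/(\lambda\sqrt N)$, where $\sigma\le L$ and $\Theta_2$ is a deterministic constant of the network (Theorem~\ref{thm:main}). Neither gradients nor iterates are assumed bounded. A single attack forces an error of this order, up to the condition number, on every admissible network and for every admissible loss (Theorem~\ref{thm:lower}). Theorem~\ref{thm:nonconvex} extends the upper bound to general smooth risks.

The second contribution is to estimate $\Theta_2$ (Theorem~\ref{thm:graph}). On networks of bounded degree we obtain linear speedup down to the spectral threshold at which consensus can fail. On good expanders we obtain the minimax rate \eqref{eq:minimax} with no logarithmic loss (Corollary~\ref{cor} and Table~\ref{tab}). We also exhibit admissible networks with no speedup.

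The main idea is to describe the worst attack by a nonlinear eigenvalue, whose mean can be controlled through the symmetry of trimming. Several tools are borrowed. The consensus argument is that of \cite{vaidya,leblanc}. Eigenvalues of monotone maps that commute with translations are classical \cite{kohlberg,gaubert}. Normal approximation was used to analyze medians in \cite{minsker,yin}. Our moment estimate for stationary distributions is a Moser iteration, and the loss in its exponent parallels the behavior of biased random walks \cite{azar}.

\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean norm, $\B(w,a)$ for a closed Euclidean ball, $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. For $x\in\R^r$, $\bar x$ is the mean of its entries and $\osc x=\max_jx_j-\min_jx_j$. For a matrix $A$ with columns $a_k$, put $|A|_*^2=\sum_k\|a_k\|_\infty^2$ and $(\osc A)^2=\sum_k(\osc a_k)^2$. Every row of $A$ has norm at most $|A|_*\le\|A\|_F$, and $\osc A\le2|A|_*$. The letters $C,c$ denote positive absolute constants that may change from line to line. The vector $Z$ is standard Gaussian in $\R^r$.

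Section~\ref{sec:problem} states the assumptions and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:guarantees} gives the guarantees for general networks, and Section~\ref{sec:explicit} makes them explicit. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
Let $f(w,z)\ge0$ be a loss and $F(w)=\E f(w,z)<\infty$ its statistical risk.

\begin{assumption}[Lipschitz gradients]\label{as:smooth}
Almost surely $\nabla f(\cdot,z)$ is $L'$-Lipschitz on $\R^d$, and $\nabla F=\E\nabla f(\cdot,z)$.
\end{assumption}

\begin{assumption}[Gradient noise at a point $w$]\label{as:noise}
The variables $X_k=\partial_kf(w,z)-\partial_kF(w)$ have finite variances $\sigma_k^2$ and satisfy $\E[|X_k|^3e^{|X_k|/\tau_k}]\le\tau_k\sigma_k^2$ for some $\tau_k>0$. We put $\sigma^2=\sum_k\sigma_k^2$ and $\tau^2=\sum_k\tau_k^2$.
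\end{assumption}

Gaussian noise satisfies this with $\tau\le C\sigma$. Gradients bounded by $L$, as in \cite{bridge}, satisfy it with $\sigma\le L$ and $\tau\le4L\sqrt d$. The parameter $\tau$ enters only a term of order $1/N$. We assume $\sigma>0$ in the theorems.

\begin{assumption}[Curvature]\label{as:convex}
$\nabla F(w^*)=0$, and there are $\lambda,R>0$ such that $\langle\nabla F(w),w-w^*\rangle\ge\lambda\|w-w^*\|^2$ on $\B(w^*,R)$.
\end{assumption}

This holds for every $R$ if $F$ is $\lambda$-strongly convex. It also covers the locally strongly convex risks of \cite[Theorem 3]{bridge}.

\subsection{System model for decentralized learning}
The network $\cG$ is a simple directed graph on $M$ nodes. The nodes are split, independently of the data, into a nonfaulty set $\cR=\{1,\dots,r\}$ and a Byzantine set $\cB$. Node $j\in\cR$ knows $f_j(w)=\frac1N\sum_{n=1}^Nf(w,z_{jn})$, and all the $z_{jn}$ are i.i.d. Byzantine nodes know all data and may send different vectors to different neighbors.

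Let $\cN_j$ be the set of in-neighbors of $j$, and let $\Delta$ be the largest in-degree in $\cG$. Fix an integer trimming level $b\ge1$ and put
\[
\cN_j^r=\cN_j\cap\cR,\qquad b_j=|\cN_j\cap\cB|,\qquad m_j=|\cN_j|-2b+1 .
\]
We always assume $b_j\le b$ and $|\cN_j|\ge2b+1$ for $j\in\cR$. The total number of faults may exceed $b$.

\begin{definition}[Closed set]
A nonempty $A\subseteq\cR$ is \emph{closed} if each node of $A$ has at most $b$ in-neighbors in $\cR\setminus A$.
\end{definition}

\begin{assumption}[Network connectivity]\label{as:graph}
No two closed sets are disjoint.
\end{assumption}

This is the condition of \cite{vaidya} for the given fault set. It follows from \cite[Assumption 4]{bridge}, because deleting the edges that enter two disjoint closed sets leaves a reduced graph in which no node reaches all others.

\section{BRIDGE-T and Its Screening Maps}\label{sec:alg}
In iteration $t$, node $j\in\cR$ receives a vector from each in-neighbor. In each coordinate it discards the $b$ largest and the $b$ smallest received values and averages the rest with its own value. It then subtracts $\rho(t)\nabla f_j(w_j(t))$ to obtain $w_j(t+1)$. Let $W(t)\in\R^{r\times d}$ have rows $w_j(t)^T$. We consider positive step sizes with
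\begin{equation}\label{eq:steps}
0\le 1/\rho(t+1)-1/\rho(t)\le L'.
\end{equation}
These include constant steps and the steps $1/(\lambda(t_0+t))$ of \cite{bridge}.

Let $x\in\R^r$ hold one coordinate of the nonfaulty iterates. In the \emph{overshoot attack}, the Byzantine nodes broadcast values above all nonfaulty values in every coordinate. Screening then returns $T^+x$, where
\begin{equation}\label{eq:T}
[T^+x]_j=\frac1{m_j}\Big(x_j+\sum_{i\in\cC_j}x_i\Big)
\end{equation}
and $\cC_j$ is $\cN_j^r$ without the nodes holding the $b$ smallest and the $b-b_j$ largest values. Very small Byzantine values give $T^-x=-T^+(-x)$.

Let $\cT$ be the set of maps $\Lambda T^++(I-\Lambda)T^-$ with $\Lambda$ diagonal and $0\le\Lambda_{jj}\le1$. A trimmed sum is nondecreasing in each argument, so every attack yields an output between $T^-x$ and $T^+x$. Hence, along any run, the output of screening in each coordinate and iteration equals $Sx$ for some $S\in\cT$. Each $S\in\cT$ is monotone and positively homogeneous, and $S(x+a\one)=Sx+a\one$. It is therefore nonexpansive for both $\|\cdot\|_\infty$ and $\osc$.

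\begin{definition}[Filtered matrix]
A \emph{filtered matrix} is the stochastic matrix defined by \eqref{eq:T} for an arbitrary fixed choice of sets $\cC_j\subseteq\cN_j^r$ of size $m_j-1$. Let $\cA$ be the set of all stationary distributions of all filtered matrices, and put
\[
\ab=\max_{\alpha\in\cA}\|\alpha\|\in[r^{-1/2},1],\qquad \beta=\sqrt{r\ab^2-1}=\sqrt r\max_{\alpha\in\cA}\|\alpha-\one/r\| .
\]
\end{definition}

\section{BRIDGE-T: Sharp Convergence Guarantees}\label{sec:guarantees}
Assumptions~\ref{as:smooth} and \ref{as:graph} are in force throughout this section. We first bound the time needed to halve a disagreement. We then identify the velocity at which the network moves when the gradients are held fixed. Finally we show that, over windows of many iterations, BRIDGE-T moves at nearly this velocity.

\subsection{Consensus guarantees}
\begin{theorem}\label{thm:consensus}
There is a positive integer $H\le2r\Delta^r$ such that every sequence $x(i+1)=S_ix(i)+p(i)$ with $S_i\in\cT$ satisfies
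\[
\osc x(H)\le\tfrac12\osc x(0)+\sum_{i<H}\osc p(i).
\]
\end{theorem}

This is essentially known \cite{vaidya}, and Appendix~\ref{app:consensus} includes a proof. From now on $H$ is the least such integer. It is $O(\log M)$ for the networks of Corollary~\ref{cor}.

\subsection{Statistical optimality guarantees}
\begin{lemma}\label{lem:drift}
For $S\in\cT$ and $g\in\R^r$ there is a unique number $\chi_S(g)$ for which
\begin{equation}\label{eq:eig}
Sh+g=h+\chi_S(g)\one
\end{equation}
has a solution $h$. Every solution has $\osc h\le2H\osc g$. If $Sh'+g\le h'+\xi\one$ for some $h'$, then $\chi_S(g)\le\xi$, and likewise with both inequalities reversed. The function $\chi:=\chi_{T^+}$ is positively homogeneous and satisfies $\chi(g+a\one)=\chi(g)+a$, $\chi(g)+\chi(-g)\ge0$, and
\begin{equation}\label{eq:lip}
\chi(g)-\chi(g')\le\max_{\alpha\in\cA}\langle\alpha,g-g'\rangle .
\end{equation}
\end{lemma}

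The proof is in Appendix~\ref{app:consensus}. The \emph{drift} $\chi(g)$ is the largest long-run velocity that an attack can produce when node $j$ adds $g_j$ in every iteration. For $p\ge2$ define
\begin{equation}\label{eq:rate}
\Theta_p=\|\chi(Z)\|_{L^p},\qquad \Upsilon_p=\frac{\Theta_p\,\sigma}{\sqrt N}+\frac{(\beta+\ab p)\,\tau}{N}.
\end{equation}
The constant $\Theta_p$ depends only on $\cG$, $\cB$, $b$ and $p$.

Let $G(w)\in\R^{r\times d}$ have rows $\nabla f_j(w)^T$ and columns $g_k(w)$. The next lemma is deterministic and is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
Let $1/\theta\ge8$ be an integer, let $\ell=H/\theta$, and suppose $\rho(0)\le\theta^2/(H\sqrt rL')$. Put
\[
y_n=w_1(n\ell),\quad s_n=\ell\rho(n\ell),\quad D_n=\osc W(n\ell),\quad \gamma_n=\|G(y_n)\|_F .
\]
For every attack there are $q_n\in\R^d$ with $-\chi(-g_k(y_n))\le[q_n]_k\le\chi(g_k(y_n))$ such that
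\begin{align}
\|y_{n+1}-y_n+s_nq_n\|&\le2D_n+7\theta s_n\gamma_n,\label{eq:w1}\\
D_{n+1}&\le D_n/4+5\theta s_n\gamma_n,\label{eq:w2}\\
D_{n+1}/s_{n+1}&\le D_n/(3s_n)+6\theta\gamma_n,\label{eq:w3}\\
\|w_j(t)-y_n\|&\le2D_n+2s_n\gamma_n\qquad(j\in\cR,\ n\ell\le t\le(n+1)\ell).\label{eq:w4}
\end{align}
Under the overshoot attack one can take $[q_n]_k=-\chi(-g_k(y_n))$.
\end{lemma}

To compare $q_n$ with $\nabla F(y_n)$, let $\tG(w)=G(w)-\one\nabla F(w)^T$, with columns $\tilde g_k(w)$, and put
\[
\Psi(w)=\Big(\sum_k\max\{\chi(\tilde g_k(w)),\chi(-\tilde g_k(w))\}^2\Big)^{1/2}+\frac{\|\tG(w)\|_F}{r}.
\]
Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:psi}
\begin{gathered}
\|q_n-\nabla F(y_n)\|\le\Psi(y_n),\qquad \gamma_n\le r\big(\|\nabla F(y_n)\|+\Psi(y_n)\big),\\
|\Psi(w)-\Psi(w')|\le2\ab\|\tG(w)-\tG(w')\|_F .
\end{gathered}
\end{equation}
The function $\Psi$ does not depend on the attack, so no union bound over weight vectors is needed to control it. This is done in Appendix~\ref{app:conc}.

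\begin{lemma}\label{lem:conc}
(a) $\Theta_p\ge\|\bar Z\|_{L^p}\ge r^{-1/2}$. If Assumption~\ref{as:noise} holds at $w$, then $\|\Psi(w)\|_{L^p}\le C\Upsilon_p$ for all $p\ge2$.

(b) Fix $w^*$ and $a,\nu,x>0$. With probability at least $1-e^{-x}$,
\[
\sup_{w\in\B(w^*,a)}\|\tG(w)-\tG(w^*)\|_F\le L'a\Big(2\nu\sqrt r+C\sqrt{\frac{r+d\log(1+2/\nu)+x}{N}}\Big).
\]
\end{lemma}

\subsubsection{The strongly convex case}
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:convex} holds and Assumption~\ref{as:noise} holds at $w^*$. Put $\epsilon_0=\sigma/(\lambda\sqrt{rN})$ and $\epsilon=\epsilon_0+4\Psi(w^*)/\lambda$. This radius depends only on the nonfaulty data, and
\begin{equation}\label{eq:radius}
\|\epsilon\|_{L^p}\le C\Upsilon_p/\lambda\qquad\text{for all }p\ge2 .
\end{equation}
Let $J=\max\{2,\lceil\log_2(R/\epsilon_0)\rceil\}$, $\kappa=JL'/\lambda$ and $\delta\in(0,1)$, and suppose
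\begin{equation}\label{eq:cond}
N\ge C\kappa^2\ab^2\big(r+d\log(\kappa r)+\log(1/\delta)\big),\qquad \rho(0)\le\frac{c}{L'H\kappa^2r^{5/2}} .
\end{equation}
Then the following holds with probability at least $1-\delta$. If $\epsilon\le R$, then for every attack, every initialization with $\|w_1(0)-w^*\|+4\osc W(0)\le R$, and every $t$,
\begin{equation}\label{eq:main}
\max_{j\in\cR}\|w_j(t)-w^*\|\le7\epsilon+5R\exp\Big(-\lambda\sum_{i<t}\rho(i)\Big).
\end{equation}
If also $\rho(t)\to0$, the nonfaulty iterates differ from each other by $O(\rho(t))$ as $t\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Markov's inequality, $\epsilon\le C\Upsilon_p/\lambda$ with probability at least $1-\delta$ for $p=2+\log(1/\delta)$. The last term of \eqref{eq:main} decays geometrically for constant steps. For the steps of \cite{bridge} it is at most $5Rt_0/(t_0+t)$, which removes the factor $\log t$. If $t_0$ is too small for \eqref{eq:cond}, the theorem can be applied from a later iteration. Under the hypotheses of \cite{bridge} that $F$ is strongly convex and the iterates stay in $\B(w^*,\Gamma)$, any $R\ge9\sqrt r\,\Gamma$ meets the initialization condition at that iteration.

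The next theorem, proved in Appendix~\ref{app:lower}, shows that both terms of $\Upsilon_2$ reflect the behavior of the algorithm.

\begin{theorem}\label{thm:lower}
Let $\rho(t)\to0$, and let $e_\infty=\limsup_t\|w_1(t)-w^*\|$ under the overshoot attack, from any initialization.

(a) For every loss such that $\nabla F(w^*)=0$ and Assumption~\ref{as:noise} holds at $w^*$,
\[
\liminf_{N\to\infty}N\,\E e_\infty^2\ge(\Theta_2\sigma/L')^2 .
\]

(b) For $f(w,z)=\frac\lambda2\|w+z/\lambda\|^2$ with centered Gaussian $z$, $\|e_\infty\|_{L^2}\ge\Theta_2\sigma/(\lambda\sqrt N)$ for every $N$.

(c) Let $b\ge2$ and $d=1$. For every $N$ there is a centered law of $z$ with $\sigma\le N^{-1/2}$ and $\tau=2$ for which the loss in (b) has $\E e_\infty\ge1/(8r\ab^2\Delta^3\lambda N)$.
\end{theorem}

Thus $N/\Theta_2^2$ is the effective sample size of BRIDGE-T for large $N$. Part (c) shows that a term of order $1/N$ persists as the network grows with $\Delta$ and $r\ab^2$ bounded.

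\subsubsection{The nonconvex case}
Theorem~\ref{thm:main} already gives local convergence to a nondegenerate local minimizer. The following result, proved in Appendix~\ref{app:nonconvex}, needs no curvature. As in \cite{bridge}, it applies to runs that stay bounded.

\begin{theorem}\label{thm:nonconvex}
Suppose Assumption~\ref{as:noise} holds at every point of $\B(0,\Gamma)$, with parameters at most $\sigma$ and $\tau$. Let $\rho(0)\le c/(L'Hr^{5/2})$, $\delta\in(0,1)$ and
\[
p=2+\log(1/\delta)+d\log\big(1+2\Gamma rL'\sqrt N/\sigma\big).
\]
With probability at least $1-\delta$, for every attack, every $j\in\cR$ and every $T$ such that $\|w_j(t)\|\le\Gamma$ for $t\le T$,
\[
\min_{t\le T}\|\nabla F(w_j(t))\|^2\le\frac{4F(w_j(0))+36(\osc W(0))^2/\rho(0)}{\sum_{t\le T}\rho(t)}+C\Upsilon_p^2 .
\]
\end{theorem}

\section{Explicit Rates on Sparse Networks}\label{sec:explicit}
It remains to estimate $\Theta_p$ and $\ab$. When $\cG$ is undirected, let $\cL$ be the Laplacian of the subgraph induced on $\cR$, and let $\mu$ be its second smallest eigenvalue. Let $\omega=m_{\max}/m_{\min}$ be the ratio of the largest to the smallest $m_j$, $j\in\cR$.

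\begin{theorem}\label{thm:graph}
(a) Suppose Assumption~\ref{as:graph} holds and $K$ nonfaulty nodes have a Byzantine in-neighbor. Then
\[
\Theta_p\le C\ab\sqrt{p+bK\log\Delta}.
\]

(b) If $\cG$ is undirected and $\mu>2b$, then Assumption~\ref{as:graph} holds and $r\ab^2\le\omega^2\mu/(\mu-2b)$.

(c) If $\cG$ is undirected, $\mu\ge16\omega b$ and $|\cB|\le r$, then
\[
\Theta_p\le C\omega\sqrt{\frac pr}+C\omega^3\,\frac\Delta\mu\Big(\frac{|\cB|}{r}\Big)^{1-4b/\mu}\sqrt{\log\frac\Delta b}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:graph}. If $\Delta$ and $|\cB|$ are bounded and $\mu-2b$ is bounded below by a positive constant, parts (a) and (b) give $\Theta_2\asymp r^{-1/2}$, which is linear speedup. Under the hypotheses of (c) and with bounded degree, the speedup survives $r^{1/3}$ faults.

\begin{corollary}\label{cor}
Let $\cG$ be undirected and $\Delta$-regular, and suppose all adjacency eigenvalues but one have modulus at most $\Delta^{3/4}$. Let $|\cB|\le b\le\Delta/40$, with the faults placed arbitrarily. Then Assumption~\ref{as:graph} holds, $H\le C\log M$, $\ab^2\le C/M$, and
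\[
\Upsilon_p\le\frac{C\sigma}{\sqrt N}\Big(\sqrt{\frac pM}+\frac{|\cB|}{M}\sqrt{\log\frac\Delta b}\Big)+\frac{C\tau}{N}\Big(\sqrt{\frac b\Delta}+\frac p{\sqrt M}\Big).
\]
\end{corollary}

The corollary, proved in Appendix~\ref{app:cor}, applies to complete graphs and to nonbipartite Ramanujan graphs of any degree $\Delta\ge40$. Take $b=\lfloor\Delta/40\rfloor$ and $N\ge M\tau^2/\sigma^2$. Then $\Upsilon_2/\lambda$ matches the lower bound \eqref{eq:minimax} up to an absolute constant. So BRIDGE-T is minimax optimal over the problems with given $\sigma$ and $\lambda$, even among algorithms that use a trusted server. The sample size condition in \eqref{eq:cond} becomes $N\gtrsim(L'/\lambda)^2(1+d/M)$, up to logarithms.

\begin{remark}
The threshold $2b$ in Theorem~\ref{thm:graph}(b) cannot be lowered. Join two copies of a graph with algebraic connectivity at least $2b$ by a $b$-regular bipartite graph. Then $\mu=2b$ and both copies are closed. The same threshold is the limit for robust gossip found in \cite{gaucher}.
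\end{remark}

\begin{remark}
Assumption~\ref{as:graph} alone gives no speedup, even on undirected networks of bounded degree with $\cB=\emptyset$. Start from a clique $A$ on $(2b+1)^2$ nodes and add nodes one at a time. Join each new node to the $2b+1$ most recently added nodes, using previously unused nodes of $A$ while too few have been added. The earliest node of a closed set lies in $A$, so the set contains all but at most $b$ nodes of $A$. Hence Assumption~\ref{as:graph} holds. Now let $h$ solve \eqref{eq:eig} for $T^+$, and let $j$ minimize $h$ over $A$. Node $j$ has at most one neighbor outside $A$, so $[T^+h]_j\ge h_j$. Thus $\chi(g)\ge\min_{i\in A}g_i$, and $\Theta_2$ is bounded away from zero independently of $r$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The statistical error of BRIDGE-T is governed by the drift of its screening map under Gaussian input. This gives matching first-order upper and lower bounds on every admissible network, up to the condition number, and the minimax rate on good expanders.

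Three limitations remain. Our step sizes are polynomially small in $r$, and we make no claim that the resulting number of iterations is optimal. We do not know whether the exponent $1-4b/\mu$ can be replaced by $1$ on all expanders. Finally, we have not found the order of $\Theta_2$ on poorly expanding networks such as geometric graphs.

\appendices
\section{Proofs of Theorem~\ref{thm:consensus} and Lemma~\ref{lem:drift}}\label{app:consensus}
\emph{Theorem~\ref{thm:consensus}.} The maps $S_i$ are nonexpansive for $\osc$, so it suffices to treat $p(i)=0$. By translation and scaling, assume $x(0)\in[0,1]^r$ and $\osc x(0)=1$. All $x(i)$ then lie in $[0,1]^r$. Consider the disjoint sets
\[
A_i=\{j:x_j(i)<\Delta^{-i}/2\},\qquad A_i'=\{j:x_j(i)>1-\Delta^{-i}/2\}.
\]
We have $x(i+1)\ge T^-x(i)$. The map $T^-$ gives weight at least $1/\Delta$ to a node's own value and to the $(b+1)$-th largest value among its nonfaulty in-neighbors. Hence $A_{i+1}\subseteq A_i$, and any node with $b+1$ in-neighbors in $\cR\setminus A_i$ is outside $A_{i+1}$. The same holds for $A'_i$, using $T^+$. By Assumption~\ref{as:graph}, $|A_i|+|A_i'|$ decreases strictly while both sets are nonempty. So $A_r$ or $A_r'$ is empty, and $\osc x(r)\le1-\Delta^{-r}/2$. Repeating this $2\Delta^r$ times proves the theorem. \hfill$\blacksquare$

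We use the following \emph{selection principle} several times. If a continuous function $\phi$ agrees at each point with one of finitely many linear forms $\langle a_i,\cdot\rangle$, then $\phi(x)-\phi(x')\le\max_i\langle a_i,x-x'\rangle$. Indeed, the segment from $x'$ to $x$ splits into finitely many intervals, on each of which $\phi$ agrees with a single form.

\emph{Lemma~\ref{lem:drift}.} We first prove the comparison statement. Suppose $Sh+g=h+\xi_0\one$ and $Sh'+g\le h'+\xi\one$. Add a constant to $h'$ so that $h\le h'$, with equality at some node $j$. Then
\[
h_j+\xi_0=[Sh]_j+g_j\le[Sh']_j+g_j\le h_j+\xi .
\]
The reversed statement is proved in the same way, and uniqueness of $\chi_S(g)$ follows.

For existence, let $\eta\in(0,1)$ and let $v_\eta$ be the fixed point of the contraction
\begin{equation}\label{eq:disc}
v\mapsto\eta g+(1-\eta)Sv .
\end{equation}
Then $\|v_\eta\|_\infty\le\|g\|_\infty$, and $h_\eta=v_\eta/\eta$ satisfies $h_\eta=Sh_\eta+g-Sv_\eta$. Theorem~\ref{thm:consensus}, applied to the constant sequence $h_\eta$, gives $\osc h_\eta\le2H\osc(g-Sv_\eta)$, which is bounded in $\eta$. So along a subsequence $\eta\to0$, the vectors $h_\eta-(\min_j[h_\eta]_j)\one$ converge to some $h$, and $v_\eta$ converges to a constant vector. The limits solve \eqref{eq:eig}. By uniqueness, $v_\eta\to\chi_S(g)\one$ as $\eta\to0$. Theorem~\ref{thm:consensus} also gives $\osc h\le2H\osc g$ for every solution.

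Homogeneity and the translation rule are immediate. Since $T^-\le T^+$, comparison gives $-\chi(-g)=\chi_{T^-}(g)\le\chi(g)$. It also shows that $\chi_S$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Finally, let $h$ solve \eqref{eq:eig} for $T^+$. Then $T^+h=Ph$ for some filtered matrix $P$. Fix a stationary distribution $\alpha_P$ for each $P$. Multiplying \eqref{eq:eig} by $\alpha_P^T$ gives $\chi(g)=\langle\alpha_P,g\rangle$, and the selection principle yields \eqref{eq:lip}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Fix $n$ and drop it from the notation. Write $t=n\ell$, $\rho=\rho(t)$ and $G=G(y)$. Then $H\rho=\theta s$ and $s\sqrt rL'\le\theta$. By \eqref{eq:steps}, $1\le\rho/\rho(t+i)\le1+\theta$ for $0\le i\le\ell$.

Let $G_i$ have rows $\nabla f_j(w_j(t+i))^T$, and let $\delta_*=\max_{0\le i\le\ell}|W(t+i)-\one y^T|_*$. Smoothness gives $|G_i-G|_*\le\sqrt rL'\delta_*$. Screening is nonexpansive and fixes constant columns, and $|W(t)-\one y^T|_*\le D$. Hence $\delta_*\le D+s\gamma+\theta\delta_*$, so $\delta_*\le2(D+s\gamma)$. This proves \eqref{eq:w4}.

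Apply Theorem~\ref{thm:consensus} to each column over $1/\theta$ consecutive blocks of length $H$, and combine the columns by Minkowski's inequality. This gives
\[
D_{n+1}\le2^{-1/\theta}D+4H\rho(\gamma+\sqrt rL'\delta_*)\le\theta D+4\theta s\gamma+8\theta^2(D+s\gamma).
\]
Since $\theta\le1/8$, \eqref{eq:w2} follows. Then \eqref{eq:w3} follows from $s_n\le(1+\theta)s_{n+1}$.

For \eqref{eq:w1}, define $V(0)=\one y^T$. Obtain $V(i+1)$ from $V(i)$ by applying to each column the map in $\cT$ that represents the actual screening at time $t+i$, and then subtracting $\rho G$. Nonexpansiveness gives
\begin{equation}\label{eq:frozen}
|W(t+\ell)-V(\ell)|_*\le D+\sum_{i<\ell}|\rho(t+i)G_i-\rho G|_*\le D+\theta\delta_*+\theta s\gamma\le2D+3\theta s\gamma .
\end{equation}
Let $v(i)$ and $g$ be the $k$-th columns of $V(i)$ and $G$. Choose $h$ with $T^+h-g=h+\chi(-g)\one$ and $\min_jh_j=0$. Then $\|h\|_\infty\le4H\|g\|_\infty$. Every map in $\cT$ is at most $T^+$, so induction and monotonicity give
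\[
v(i)\le\big([y]_k+i\rho\chi(-g)\big)\one+\rho h .
\]
The same argument applies to $-v(i)$ with $g$ replaced by $-g$. Therefore
\[
-s\chi(g)-4\theta s\|g\|_\infty\le v_1(\ell)-[y]_k\le s\chi(-g)+4\theta s\|g\|_\infty .
\]
So some $[q]_k\in[-\chi(-g),\chi(g)]$ has $|v_1(\ell)-[y]_k+s[q]_k|\le4\theta s\|g\|_\infty$. Summing the squares over $k$ and using \eqref{eq:frozen} proves \eqref{eq:w1}.

Under the overshoot attack every screening map can be taken to be $T^+$. Induction then also gives $v(i)\ge([y]_k+i\rho\chi(-g)-\rho\|h\|_\infty)\one+\rho h$, so $[q]_k=-\chi(-g)$ is a valid choice. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
We rely on three published results.
\begin{itemize}
\item[(F1)] Let $X_1,\dots,X_N$ be i.i.d.\ and centered, with variance $\sigma_0^2$ and $\E[|X_1|^3e^{|X_1|/\tau_0}]\le\tau_0\sigma_0^2$. Their sum $\Sigma$ can be coupled with a standard Gaussian $Z_0$ so that $\E\exp(|\Sigma-\sigma_0\sqrt NZ_0|/(C\tau_0))\le2$ (Rio \cite{rio}; see also \cite{zaitsev}).
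\item[(F2)] If $\phi:\R^r\to\R$ is $a$-Lipschitz, then $\E e^{x(\phi(Z)-\E\phi(Z))}\le e^{x^2a^2/2}$ for all real $x$. If $Y$ has i.i.d.\ standard exponential entries, then $\|\phi(Y)-\E\phi(Y)\|_{L^p}\le Cap$ \cite{ledoux}.
\item[(F3)] A sum $\Sigma$ of $N$ independent centered vectors of Euclidean norm at most $a$ satisfies $\mathbb P(\|\Sigma\|\ge x)\le2e^{-x^2/(2Na^2)}$ \cite{pinelis}.
\end{itemize}

(a) We have $\chi(Z)=\bar Z+\chi(Z-\bar Z\one)$. The two terms are independent and $\bar Z$ is symmetric. Hence $\Theta_p\ge\|\bar Z\|_{L^p}\ge\max\{r^{-1/2},c\sqrt{p/r}\}$.

Fix $k$ and apply (F1) independently at each node. In distribution,
\[
\tilde g_k(w)=\frac{\sigma_k}{\sqrt N}Z+\frac{\tau_k}{N}Y,
\]
where the $Y_j$ are independent and centered, with $\E e^{|Y_j|/C}\le2$. Bernstein's inequality gives $\|\bar Y\|_{L^p}\le Cp/\sqrt r$. Each $|Y_j|$ is stochastically dominated by $C$ times one plus a standard exponential variable, so (F2) gives $\big\|\|Y\|\big\|_{L^p}\le C(\sqrt r+p)$.

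By \eqref{eq:lip}, $|\chi(g+Y)-\chi(g)|\le|\bar Y|+\beta\|Y\|/\sqrt r$ for every $g$. Both $1/\sqrt r$ and $\beta/\sqrt r$ are at most $\ab$. It follows that
\[
\|\chi(\pm\tilde g_k(w))\|_{L^p}\le\frac{\Theta_p\sigma_k}{\sqrt N}+\frac{C(\beta+\ab p)\tau_k}{N}.
\]
The $L^p$ norm of $\|\tilde g_k(w)\|/r$ obeys the same bound up to a constant, because $\big\|\|Z\|\big\|_{L^p}/r\le C\sqrt{p/r}\le C\Theta_p$ and $(\sqrt r+p)/r\le2\ab p$. Minkowski's inequality in $L^{p/2}$, applied to the sums over $k$, finishes the proof. No independence between coordinates is used.

(b) Fix $w\in\B(w^*,a)$. The rows $E_j$ of $\tG(w)-\tG(w^*)$ are independent. Each is an average of $N$ independent centered vectors of norm at most $2L'a$. By (F3), $\E\exp(cN\|E_j\|^2/(L'a)^2)\le2$. Markov's inequality gives $\sum_j\|E_j\|^2\le C(L'a)^2(r+x)/N$ with probability at least $1-e^{-x}$. Take a union bound over a $\nu a$-net of $\B(w^*,a)$ with at most $(1+2/\nu)^d$ points. The claim follows because $\tG$ is $2\sqrt rL'$-Lipschitz in the Frobenius norm. \hfill$\blacksquare$

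\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Lemma~\ref{lem:conc}(a) gives \eqref{eq:radius}. Apply Lemma~\ref{lem:conc}(b) at the radii $a=2^i\epsilon_0$ for $0\le i\le J$, with $\nu=1/(64\kappa\ab\sqrt r)$ and $x=\log((J+1)/\delta)$. Note that $\kappa\ge J$ because $\lambda\le L'$. By \eqref{eq:cond}, with probability at least $1-\delta$, all these radii satisfy
\[
2\ab\sup_{w\in\B(w^*,a)}\|\tG(w)-\tG(w^*)\|_F\le\frac{L'a}{8\kappa}=\frac{\lambda a}{8J}.
\]
We work on this event, which depends only on the nonfaulty data. Each $w\in\B(w^*,R)$ lies in one of these balls with $a\le2(\|w-w^*\|+\epsilon_0)$. By \eqref{eq:psi} and the definition of $\epsilon$,
\begin{equation}\label{eq:good}
\Psi(w)\le\frac{\lambda\epsilon}4+\frac{\lambda}{4J}\|w-w^*\|\qquad\text{on }\B(w^*,R).
\end{equation}

By \eqref{eq:cond}, Lemma~\ref{lem:window} applies with $1/\theta=\lceil56r\kappa\rceil$. Put $u_n=\|y_n-w^*\|$, $U_n=u_n+4D_n$ and $\lambda'=(1-1/J)\lambda\ge\lambda/2$. Suppose $U_n\le R$, as is true for $n=0$. Assumption~\ref{as:convex} and $s_nL'\le\theta$ give
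\[
\|y_n-s_n\nabla F(y_n)-w^*\|\le(1-2s_n\lambda+s_n^2L'^2)^{1/2}u_n\le(1-s_n\lambda+s_n\theta L')u_n .
\]
Combining this with \eqref{eq:w1}, \eqref{eq:w2}, \eqref{eq:psi} and \eqref{eq:good}, we obtain
\begin{align*}
U_{n+1}&\le(1-s_n\lambda+s_n\theta L')u_n+s_n\Psi(y_n)+3D_n+27\theta rs_n\big(L'u_n+\Psi(y_n)\big)\\
&\le\Big(1-s_n\lambda+\frac{s_n\lambda}{2J}\Big)u_n+2s_n\Psi(y_n)+3D_n\\
&\le(1-s_n\lambda')U_n+s_n\lambda'\epsilon .
\end{align*}
The last step also uses $s_n\lambda'\le1/4$. Since $\epsilon\le R$, induction gives $U_n\le R$ for all $n$, and
\[
U_n\le\epsilon+RX_n^{1-1/J},\qquad X_n=\exp\Big(-\lambda\sum_{i<n}s_i\Big).
\]
We have $X^{1-1/J}\le2\max\{X,2^{-J}\}$ for all $X>0$, and $2^{-J}R\le\epsilon$. Hence $U_n\le3\epsilon+2RX_n$.

Now let $n\ell\le t<(n+1)\ell$. By \eqref{eq:psi} and \eqref{eq:good}, $2s_n\gamma_n\le2\theta r(2u_n+\epsilon)\le u_n+\epsilon$. So \eqref{eq:w4} gives
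\[
\|w_j(t)-w^*\|\le2U_n+\epsilon\le7\epsilon+4RX_n .
\]
Since $\sum_{i<t}\rho(i)\le\sum_{i\le n}s_i$ and $\lambda s_n\le1/8$, we have $X_n\le e^{1/8}\exp(-\lambda\sum_{i<t}\rho(i))$. This proves \eqref{eq:main}. Finally, $\gamma_n$ is bounded, so $D_n/s_n$ is bounded by \eqref{eq:w3}. The consensus claim follows from \eqref{eq:w4}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Define $q(w)\in\R^d$ by $[q(w)]_k=-\chi(-g_k(w))=\partial_kF(w)-\chi(-\tilde g_k(w))$. We claim that if $e_\infty<\infty$, then
\begin{equation}\label{eq:low}
\|q(w^*)\|\le L'e_\infty+\sup_{w\in\B(w^*,e_\infty)}\|\tG(w)-\tG(w^*)\|_F .
\end{equation}
In this case $\bar\gamma=\sup_t\|G(w_1(t))\|_F$ is finite. Fix $\theta$ and apply Lemma~\ref{lem:window} from an iteration at which the step size is small enough. By \eqref{eq:w3}, $\limsup_nD_n/s_n\le9\theta\bar\gamma$. The $y_n$ are bounded, and $\sum_ns_n=\infty$ by \eqref{eq:steps}. Summing \eqref{eq:w1} therefore gives
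\[
\limsup_{n\to\infty}\frac{\|\sum_{i<n}s_iq(y_i)\|}{\sum_{i<n}s_i}\le25\theta\bar\gamma .
\]
Hence $\|q(w^*)\|\le\limsup_n\|q(y_n)-q(w^*)\|+25\theta\bar\gamma$. By \eqref{eq:lip},
\[
\|q(w)-q(w^*)\|\le L'\|w-w^*\|+\|\tG(w)-\tG(w^*)\|_F .
\]
Using the continuity of $\tG$ and letting $\theta\to0$ proves \eqref{eq:low}.

(a) By the central limit theorem, $\sqrt NG(w^*)$ converges in law to a Gaussian matrix whose $k$-th column is distributed as $\sigma_kZ$. So $\sqrt N\|q(w^*)\|$ converges in law to a variable $Q$ with $\E Q^2=\Theta_2^2\sigma^2$. Fix $A>0$ and apply Lemma~\ref{lem:conc}(b) with $a=A/\sqrt N$, $\nu=1/N$ and $x=\log N$. Together with \eqref{eq:low}, this gives
\[
\sqrt Ne_\infty\ge\min\{A,\ \sqrt N\|q(w^*)\|/L'\}-o_{\mathbb P}(1).
\]
Thus $\liminf_NN\E e_\infty^2\ge\E\min\{A,Q/L'\}^2$. Let $A\to\infty$.

(b) Here $w^*=0$, $L'=\lambda$ and $\tG$ is constant, so \eqref{eq:low} reads $\lambda e_\infty\ge\|q(0)\|$. The column $g_k(0)$ is distributed exactly as $\sigma_kZ/\sqrt N$.

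(c) Let $\eta=1/(4r\ab^2\Delta^3)$, and let $z$ be a Bernoulli variable of mean $\eta/N$ minus its mean. Then $\sigma^2\le1/N$, and $\tau=2$ is admissible because $|z|\le1$. We have $g_1(0)=(x-\eta\one)/N$, where the $x_j$ are independent binomial counts with mean $\eta$. As in (b),
\[
\lambda Ne_\infty\ge\eta+\chi(-x).
\]
Let $v_j$ be twice the third largest count in $\cN_j^r$. When applied to $-2x$, the map $T^+$ discards the $b\ge2$ largest counts in each neighborhood. As $m_j\ge2$, this gives $T^+(-2x)\ge-x-v$, that is, $T^+(-2x)+(v-x)\ge-2x$. By Lemma~\ref{lem:drift}, $\chi(v-x)\ge0$, and hence $\chi(-x)\ge-\ab\|v\|$.

The counts are nonnegative integers, so $(v_j/2)^2$ is at most the sum of the products $x_ix_{i'}x_{i''}$ over triples of distinct nodes in $\cN_j^r$. Thus $\E v_j^2\le4\binom\Delta3\eta^3\le(\Delta\eta)^3$, and $\ab\,\E\|v\|\le\ab\sqrt r(\Delta\eta)^{3/2}=\eta/2$. It follows that $\E e_\infty\ge\eta/(2\lambda N)$. \hfill$\blacksquare$

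\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
By \eqref{eq:psi}, $\Psi$ is $4\sqrt rL'$-Lipschitz. The ball $\B(0,\Gamma)$ has a net of radius $\sigma/(rL'\sqrt N)$ with at most $\delta e^p$ points. At each of them, Lemma~\ref{lem:conc}(a) and Markov's inequality give $\Psi\le C\Upsilon_p$ with probability at least $1-e^{-p}$. Since $\sigma/\sqrt{rN}\le\Upsilon_p$, with probability at least $1-\delta$ we have $\Psi\le\psi:=C\Upsilon_p$ on the whole ball.

Relabel the nodes so that $j=1$, and apply Lemma~\ref{lem:window} with $\theta=1/(400r)$. Put $a_n=\|\nabla F(y_n)\|$ and $e_n=D_n/s_n$. For $n\ell\le T$, inequalities \eqref{eq:w1}, \eqref{eq:w3} and \eqref{eq:psi} give $y_{n+1}=y_n-s_n(\nabla F(y_n)+\zeta_n)$ with
\[
\|\zeta_n\|\le2e_n+2\psi+a_n/50,\qquad e_{n+1}\le e_n/3+(a_n+\psi)/60 .
\]
Since $s_nL'\le1$, smoothness gives $F(y_{n+1})\le F(y_n)-s_na_n^2/2+s_n\|\zeta_n\|^2/2$. Moreover,
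\[
\tfrac12\|\zeta_n\|^2\le6e_n^2+6\psi^2+a_n^2/1000,\qquad 9e_{n+1}^2\le3e_n^2+(a_n^2+\psi^2)/100 .
\]
As $s_{n+1}\le s_n$, the nonnegative quantity $V_n=F(y_n)+9s_ne_n^2$ satisfies
\[
V_{n+1}\le V_n-s_na_n^2/4+7s_n\psi^2 .
\]
Sum over $0\le n\le T/\ell$, and use $s_0\ge\rho(0)$ and $\sum_{n\le T/\ell}s_n\ge\sum_{t\le T}\rho(t)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Under Assumption~\ref{as:graph}, Lemma~\ref{lem:drift} shows that $\chi$ is $\ab$-Lipschitz and $\E\chi(Z)\ge0$. Hence (F2) gives
\begin{equation}\label{eq:split}
\Theta_p\le\E\chi(Z)+C\ab\sqrt p .
\end{equation}

\emph{Part (a).} A \emph{pattern} $\varphi$ fixes a set $\cC_j\subseteq\cN_j^r$ of size $m_j-1$ at each of the $K$ nodes with $b_j>0$. There are at most $\Delta^{2bK}$ patterns. Let $T_\varphi$ use these fixed sets in \eqref{eq:T}, and let it agree with $T^+$ at all other nodes. Trimming at those other nodes is symmetric, so $T_\varphi$ is odd. It is also nonexpansive for $\|\cdot\|_\infty$.

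Let $\phi_{\varphi,\eta}(g)$ be the first entry of the fixed point of \eqref{eq:disc} with $T_\varphi$ in place of $S$. This is a continuous odd function of $g$, so $\E\phi_{\varphi,\eta}(Z)=0$. At each $g$ it equals $\langle\alpha_{P,\eta},g\rangle$ for some filtered matrix $P$, where $\alpha_{P,\eta}^T$ is the first row of the stochastic matrix $\eta(I-(1-\eta)P)^{-1}$. As $\eta\to0$, every limit point of $\alpha_{P,\eta}$ is stationary for $P$. There are finitely many $P$, so by the selection principle all the functions $\phi_{\varphi,\eta}$ are $(\ab+o(1))$-Lipschitz.

The fixed point $v_\eta$ of \eqref{eq:disc} for $T^+$ is also the fixed point for $T_\varphi$, where $\varphi$ is the pattern that $T^+$ selects at $v_\eta$. Taking $g=Z$, (F2) and the usual bound for a maximum of centered sub-Gaussian variables give
\[
\E[v_\eta]_1\le\E\max_\varphi\phi_{\varphi,\eta}(Z)\le(\ab+o(1))\sqrt{4bK\log\Delta}.
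\]
Now $[v_\eta]_1\to\chi(Z)$ and $|[v_\eta]_1|\le\|Z\|_\infty$. Dominated convergence and \eqref{eq:split} prove (a).

\emph{Part (b).} Write $\cE(x)=x^T\cL x$, so that $\cE(x)\ge\mu\|x-\bar x\one\|^2$. If two closed sets are disjoint, the smaller one, $A$, has at most $r/2$ nodes. Its indicator vector gives $b|A|\ge\mu|A|/2$, which contradicts $\mu>2b$.

Let $\alpha$ be stationary for a filtered matrix $P$. Put $u_j=\alpha_j/m_j$ and $\cD_j=\cN_j^r\setminus\cC_j$, so that $|\cD_j|=2b-b_j\le2b$. For all $x$,
\begin{equation}\label{eq:resid}
m_j[Px-x]_j=-[\cL x]_j+\sum_{i\in\cD_j}(x_j-x_i).
\end{equation}
Multiply by $u_j$ and sum over $j$. The left side vanishes by stationarity. Taking $x$ to be the $i$-th unit vector gives
\begin{equation}\label{eq:sub}
[\cL u]_i=|\cD_i|u_i-\sum_{j:\,i\in\cD_j}u_j\le2bu_i .
\end{equation}

Write $|x|_k=(\frac1r\sum_j|x_j|^k)^{1/k}$, and take powers of vectors entrywise. For $k\ge2$ and $a,a'\ge0$, the Cauchy--Schwarz inequality applied to $\int_{a'}^ax^{k/2-1}dx$ gives the Stroock--Varopoulos inequality
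\[
(a-a')(a^{k-1}-a'^{k-1})\ge\frac{4(k-1)}{k^2}(a^{k/2}-a'^{k/2})^2\ge\frac2k(a^{k/2}-a'^{k/2})^2 .
\]
Multiplying \eqref{eq:sub} by $u_i^{k-1}$ and summing therefore gives $\cE(u^{k/2})\le kb\|u^{k/2}\|^2$. By the definition of $\mu$,
\begin{equation}\label{eq:moser}
(1-kb/\mu)\,|u|_k^k\le|u|_{k/2}^k .
\end{equation}
Take $k=2$, and use $\alpha_j\le m_{\max}u_j$ and $|u|_1\le1/(rm_{\min})$. This proves (b).

\emph{Part (c).} We compare $T^+$ with the odd map $T^0=(T^++T^-)/2\in\cT$.

\emph{Step 1: the eigenvector of $T^0$ is Lipschitz.} For $S\in\cT$ define $\Pi_S$ by $[\Pi_S(x)]_j=m_j[Sx-x]_j+[\cL x]_j$. By \eqref{eq:resid}, the $j$-th entry of $\Pi_{T^\pm}$ is a continuous selection of sums of at most $2b$ differences $x_j-x_i$ with $i\in\cN_j^r$. The entries of $\Pi_S$ are convex combinations of these. The selection principle and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Pi}
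\|\Pi_S(x)-\Pi_S(x')\|^2\le4b\,\cE(x-x').
\end{equation}
Let $h,h'$ solve \eqref{eq:eig} for $T^0$ and inputs $g,g'$, normalized by $\sum_jm_jh_j=\sum_jm_jh_j'=0$. Put $x=h-h'$. The normalization gives
\[
\cE(x)\ge\frac\mu{m_{\max}}\sum_jm_j(x_j-\bar x)^2\ge\frac\mu{m_{\max}}\sum_jm_jx_j^2\ge\frac\mu\omega\|x\|^2 .
\]
Subtract the two equations \eqref{eq:eig}, multiply the $j$-th row by $m_jx_j$ and sum. The eigenvalues drop out, and we obtain
\[
\cE(x)\le\|x\|\sqrt{4b\,\cE(x)}+m_{\max}\|x\|\|g-g'\|\le\tfrac12\cE(x)+m_{\max}\|x\|\|g-g'\|,
\]
where we used $\mu\ge16\omega b$. Hence $\|h-h'\|\le\Lambda_0\|g-g'\|$ with $\Lambda_0=2\omega m_{\max}/\mu$. In particular the normalized solution $h(g)$ is unique, and therefore odd in $g$. So $\E h_i(Z)=0$, and (F2) gives $\E\exp(c\,h_i(Z)^2/\Lambda_0^2)\le2$ for every $i$.

\emph{Step 2: the attack is a small input.} Let $h=h(Z)$ and $v=T^+h-T^0h\ge0$. Then $T^+h+(Z-v)=h+\chi_{T^0}(Z)\one$, so $\chi(Z-v)=\chi_{T^0}(Z)$. The last quantity is odd in $Z$ and has mean zero. By \eqref{eq:lip},
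\begin{equation}\label{eq:bias}
\E\chi(Z)\le\E\max_{\alpha\in\cA}\langle\alpha,v\rangle .
\end{equation}
Fix $j$, and let $h_l^\downarrow$ and $h_l^\uparrow$ be the $l$-th largest and the $l$-th smallest value of $h$ on $\cN_j^r$. Let $A_j$ be the average of the $b$ largest values of $|h_i|$ on $\cN_j^r$. By \eqref{eq:T},
\[
v_j=\frac1{2m_j}\sum_{l=b-b_j+1}^b(h_l^\downarrow-h_l^\uparrow)\le\frac{b_j}{m_j}A_j .
\]
By convexity, $\exp(cA_j^2/\Lambda_0^2)\le b^{-1}\sum_{i\in\cN_j^r}\exp(ch_i^2/\Lambda_0^2)$. Jensen's inequality then gives $\E A_j^2\le C\Lambda_0^2\log(2\Delta/b)$. As $\Delta>2b$, we conclude that $\|v_j\|_{L^2}\le C\omega^2\mu^{-1}b_j\sqrt{\log(\Delta/b)}$.

Let $k\in[2,\infty]$ have conjugate exponent $k'\in[1,2]$. Since $b_j\le\Delta$ and $\sum_jb_j\le\Delta|\cB|$, we have $|(b_j)_j|_{k'}\le\Delta(|\cB|/r)^{1-1/k}$. H\"older's inequality gives $\langle\alpha,v\rangle\le|r\alpha|_k|v|_{k'}$, and $\E|v|_{k'}\le(\frac1r\sum_j\|v_j\|_{L^2}^{k'})^{1/k'}$. So \eqref{eq:bias} yields
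\begin{equation}\label{eq:holder}
\E\chi(Z)\le C\omega^2\,\frac\Delta\mu\Big(\frac{|\cB|}r\Big)^{1-1/k}\sqrt{\log\frac\Delta b}\;\max_{\alpha\in\cA}|r\alpha|_k .
\end{equation}

\emph{Step 3: choice of $k$.} Let $k$ be the largest power of two not exceeding $\mu/(2b)$, so that $1/k<4b/\mu$. Applying \eqref{eq:moser} with exponents $k,k/2,\dots,2$ gives $|u|_k\le2^{1/k+2/k+\dots+1/2}|u|_1\le2|u|_1$. Hence $|r\alpha|_k\le2\omega$ for all $\alpha\in\cA$. Now (c) follows from \eqref{eq:holder}, \eqref{eq:split} and (b). \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Here $\omega=1$, $r\ge0.975M$ and $\Delta\ge40$, so $\Delta^{3/4}\le0.4\Delta$. Let $x\in\R^r$ have mean zero, and extend it by zero to $\cB$. The Laplacian form of $\cG$ at this extension is $\cE(x)+\sum_jb_jx_j^2$. Hence the eigenvalues of $\cL$ on $\one^\perp$ lie in $[0.575\Delta,1.4\Delta]$. In particular $\mu\ge20b$. Theorem~\ref{thm:graph}(b) gives Assumption~\ref{as:graph}, $\ab^2\le C/M$ and $\beta^2\le2b/(\mu-2b)\le4b/\Delta$.

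All $m_j$ equal some $m\in[0.95\Delta,\Delta]$. For $S\in\cT$ we have $Sx=(I-\cL/m)x+\Pi_S(x)/m$. If $\bar x=0$, the first term has norm at most $0.48\|x\|$. By \eqref{eq:Pi}, the second has norm at most $0.4\|x\|$. So each $S$ contracts the Euclidean distance to the constant vectors by a factor $0.88$. That distance lies between $\frac12\osc x$ and $\sqrt r\osc x$, so $H\le C\log M$.

By \eqref{eq:rate} and \eqref{eq:split}, it remains to show that
\[
\E\chi(Z)\le CM^{-1/2}+C(|\cB|/M)\sqrt{\log(\Delta/b)} .
\]
If $|\cB|\le r^{1/4}$, this follows from Theorem~\ref{thm:graph}(c) with $p=2$, whose second term is then at most $Cr^{-3/5}\sqrt{\log M}\le CM^{-1/2}$.

Otherwise $\Delta\ge40|\cB|\ge M^{1/4}$. Let $A$ be the adjacency matrix of $\cG$. By the spectral hypothesis, the entries of $(A/\Delta)^{16}$ are at most $1/M+\Delta^{-4}\le2/M$. Extend $\alpha\in\cA$ by zero to $\cB$. Each nonfaulty node has at least $\Delta-b$ nonfaulty neighbors, so \eqref{eq:sub} gives $(\Delta-3b)\alpha\le A\alpha$ entrywise. Iterating this sixteen times yields $\|\alpha\|_\infty\le C/M$. Inequality \eqref{eq:holder} with $k=\infty$ completes the proof. \hfill$\blacksquare$

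\end{document}
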